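\documentclass[10pt,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newcommand{\av}[1]{\left\langle #1\right\rangle}

\title{A Short Proof of the Frequency Domain Convergence Condition for
Zero-Padded Noncausal Zero-Phase Iterative Learning Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A short, self-contained proof is given for the convergence theorem of
Krishnamoorthy and Tsao on zero-padded noncausal Iterative Learning
Control (ILC). As in their analysis, the plant is scalar, linear, time
invariant and known exactly, and the learning filters are real,
zero-phase and of finite impulse response. The theorem says that the
state transition matrix is \textit{Symmetric Banded Toeplitz} (SBT),
that its spectral radius $\rho_n$ is at most the $H_\infty$ norm
$\gamma$ of the associated filter, and that $\rho_n\to\gamma$ as the
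data length $n$ grows. Our proof rests on one observation: a matrix row
that holds a complete impulse response multiplies a sampled sinusoid by
the frequency response. Averaged over frequency, this gives the
structure and the upper bound together. Used at a single frequency, it
gives $\rho_n\geq\gamma\sqrt{1-2r/n}$ for $n>2r$, where $r$ is the half
bandwidth. Thus $\gamma<1$ holds exactly when the iteration contracts
uniformly in $n$. No circulant approximation or theorem on Toeplitz
matrices is needed.
\end{abstract}

\section*{Nomenclature}
\noindent
Filters are written in italic capitals, their matrices in bold capitals
and vectors in bold lower case. Rows and columns are numbered from
zero. A finite impulse response (FIR) filter is a finite sum
$H(z)=\sum_p h_pz^{-p}$, where $p$ may have either sign and unlisted
coefficients are zero. Its matrix, of any specified size, is given by
$\mathbf H_{il}=h_{i-l}$. A star denotes the conjugate transpose. The
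mean over the unit circle is
\[
\av{f}=\frac1{2\pi}\int_0^{2\pi}f(e^{j\theta})\,d\theta ,
\]
taken entry by entry for matrices. Thus $\av{1}=1$, and $\av{z^p}=0$
for every integer $p\neq0$.

\section{Introduction}
\noindent
Iterative Learning Control improves the execution of a repeated task by
correcting each trial's input with the error recorded in the trial
before \cite{Ari}. Convergence is decided by the eigenvalues of a
finite matrix, whereas the learning filters are most easily designed
from frequency responses. The two descriptions are compared in
\cite{Long,Nor}. Later frequency domain treatments of noncausal
learning on finite intervals include \cite{Gha,Roz}. As stressed in
\cite{Long}, the difficulty is that a frequency response describes only
the part of a trial that is in steady state.

Krishnamoorthy and Tsao \cite{KT} derived a noncausal learning law from
the repetitive controller of \cite{Tom} and padded its input with
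zeros. Their main result is that the transition matrix is then SBT, so
that the $H_\infty$ condition of repetitive control is sufficient for
convergence at every data length and necessary in the limit. Their
argument has three separate parts. We know of no later proof of the
result, but a second one can be assembled from standard Toeplitz
theory, so we describe both.
\begin{enumerate}
\item[1)] \emph{Structure.} In \cite{KT} four successive matrix
products are expanded into sums with variable limits, which are then
reindexed twice. Alternatively one can pass to doubly infinite
matrices, or apply Widom's product formula \cite{Wid} (see
\cite[Prop.~3.1]{AK} for the banded case), and check that the boundary
terms drop out.
\item[2)] \emph{Sufficiency.} Once the matrix and its generating filter
are identified, one quotes the eigenvalue bound for Hermitian Toeplitz
matrices \cite{GS}, \cite[Lemma~4.1]{Gray}.
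\item[3)] \emph{Necessity.} Outside the tridiagonal case, \cite{KT}
replaces the matrix by a circulant and refers to \cite{Gray} for the
closeness of the two spectral radii, without an error bound. The
standard theorems that settle this step are Szeg\H{o}'s distribution
theorem \cite{GS} and the convergence of the norms of finite sections
to the norm of the Toeplitz operator \cite{BG}.
\end{enumerate}

We replace these parts by one steady state observation, used twice. A
row that holds a complete impulse response acts on a sampled sinusoid
with no transient. Because of the padding, \emph{every} row of the
transposed plant matrix is complete. This writes the transition matrix
as a mean of rank one matrices, from which the structure, the
generating filter and sufficiency are all read off. All but a bounded
number of rows of the transition matrix are complete as well, and
discarding the others proves necessity with an explicit bound. Beyond
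the mean of $z^p$, we use only the elementary spectral theory of real
symmetric matrices.

The learning law and the theorem are due to \cite{KT}, and the
individual devices used here are classical. Writing a Toeplitz form as
a mean, and bounding its eigenvalues that way, is the argument of
\cite{GS,Gray}; we reproduce it in full. That zero padding produces
Toeplitz normal equations is familiar from the autocorrelation method
of linear prediction \cite{Mak}, and Theorem~\ref{thm:mean} below is a
matrix form of the rule for the spectral density of a filtered
stationary signal. Truncated sinusoids are standard approximate
eigenvectors, and sharper asymptotics for extreme Toeplitz eigenvalues
are known \cite{GS,BG}. Our contribution is the short route through
these ideas.

Section~\ref{sec:setup} recalls the learning law.
Section~\ref{sec:stab} and Appendix~\ref{app:mean} contain the whole
proof. Section~\ref{sec:mon} recovers the monotonicity condition of
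\cite{KT}, and Section~\ref{sec:ex} tests the bounds on the example
considered there.

\section{Problem Setup}
\label{sec:setup}
\noindent
Following \cite{KT}, the discrete-time scalar plant is known exactly
and is factored as $z^{-d}G^+G^-$. The delay and the invertible factor
$G^+$ are absorbed into the signals. What remains is
\[
G^-(z^{-1})=g_0+g_1z^{-1}+\dots+g_mz^{-m},
\]
with real coefficients and $m\geq0$ (written $nu$ in \cite{KT}).
Accordingly $G^-(z)=\sum_p g_pz^p$. The learning gain $\alpha$ is real.
The learning filters $Q_u$ and $Q_e$ are real zero-phase FIR filters of
orders $m_u$ and $m_e$, that is,
\[
Q_u(z)=\sum_{|p|\leq m_u}q^u_pz^{-p},\qquad q^u_{-p}=q^u_p,
\]
and likewise for $Q_e$. None of these data depends on the data length
$n\geq1$.

In trial $k$ the input $\bar{\mathbf u}_k\in\mathbb R^n$ is extended by
$m$ zeros at each end. The error with respect to the reference
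$\mathbf r\in\mathbb R^{n+2m}$ is
\[
\mathbf e_k=\mathbf r-\mathbf P\bar{\mathbf u}_k,\qquad
\mathbf P=\mathbf G^-\mathbf N,\qquad
\mathbf N=\begin{bmatrix}\mathbf 0_{m\times n}\\
\mathbf I_{n\times n}\\ \mathbf 0_{m\times n}\end{bmatrix},
\]
and the learning law is
\begin{equation}\label{eq:law}
\bar{\mathbf u}_{k+1}=\mathbf Q_u\bar{\mathbf u}_k+\mathbf F\mathbf e_k,
\qquad \mathbf F=\alpha\mathbf P^T\mathbf Q_e .
\end{equation}
Here $\mathbf Q_u$ is square of size $n$, while $\mathbf G^-$ and
$\mathbf Q_e$ are square of size $n+2m$, with
$\mathbf G^-_{il}=g_{i-l}$. Substituting for the error gives
$\bar{\mathbf u}_{k+1}=\mathbf A\bar{\mathbf u}_k+\mathbf F\mathbf r$,
where the state transition matrix is defined by
\begin{equation}\label{eq:Amat}
\mathbf A=\mathbf Q_u-\alpha\mathbf P^T\mathbf Q_e\mathbf P .
\end{equation}
Let $\rho_n$ be its spectral radius. The iteration \emph{converges},
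meaning that it has a limit independent of $\bar{\mathbf u}_0$, if and
only if $\rho_n<1$.

The frequency domain design is based on the filter
\begin{align}
A(z)&=Q_u(z)-\alpha Q_e(z)G^-(z^{-1})G^-(z)\label{eq:Afil}\\
&=\sum_{p=-r}^{r}a_pz^{-p},\qquad r=\max(m_u,m_e+m).\nonumber
\end{align}
That $\mathbf A$ is the matrix of $A$ is part of what must be proved.
The $a_p$ are real, and $a_{-p}=a_p$ because \eqref{eq:Afil} is
unchanged when $z$ is replaced by $z^{-1}$. Hence $A$ is real on the
unit circle. Its $H_\infty$ norm, in the terminology of \cite{KT}, is
\[
\gamma=\max_{|z|=1}|A(z)|
=\max_{\theta\in[0,\pi]}\Big|a_0+2\sum_{p=1}^ra_p\cos p\theta\Big| .
\]

\section{Stability Analysis}
\label{sec:stab}
\noindent
The following statement comprises Theorem~1 of \cite{KT} and the
stability conclusions drawn from it in Section~V of that paper.

\begin{theorem}\label{thm:main}
In the setting of Section~\ref{sec:setup}:
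\begin{enumerate}
\item[1)] For every $n$, $\mathbf A_{il}=a_{i-l}$. In particular
$\mathbf A$ is SBT, with half bandwidth at most $r$.
\item[2)] For every $n$, $\rho_n\leq\gamma$, with equality if and only
if $A(z)$ is constant.
\item[3)] For $n>2r$, $\rho_n\geq\gamma\sqrt{1-2r/n}$.
\end{enumerate}
Consequently $\lim_{n\to\infty}\rho_n=\sup_n\rho_n=\gamma$. The
condition $\gamma<1$ is sufficient for convergence at every data
length, and is necessary and sufficient for
$\lim_{n\to\infty}\rho_n<1$.
\end{theorem}

\subsection{Structure of the Transition Matrix}
\noindent
For $|z|=1$ consider the sampled sinusoid
\[
\mathbf v=[\,1\;\;z\;\;\cdots\;\;z^{n-1}\,]^T .
\]
The $(i,l)$ entry of $\mathbf v\mathbf v^*$ is $z^{i-l}$, and
$\av{Hz^{i-l}}=h_{i-l}$ for any FIR filter $H$. So the $n\times n$
matrix of $H$ is
\begin{equation}\label{eq:rep}
\mathbf H=\av{H\,\mathbf v\mathbf v^*}.
\end{equation}
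Appendix~\ref{app:mean} shows that the transition matrix
\eqref{eq:Amat} has the same form,
\begin{equation}\label{eq:key}
\mathbf A=\av{A\,\mathbf v\mathbf v^*}.
\end{equation}
It is therefore the matrix of $A$, which is part~1).

\subsection{Sufficiency of the Frequency Domain Condition}
\noindent
Let $\lambda$ be an eigenvalue of the real symmetric matrix
$\mathbf A$, with unit eigenvector $\mathbf x$. By \eqref{eq:key}, and
by \eqref{eq:rep} with $H=1$,
\begin{equation}\label{eq:weight}
\lambda=\av{A\,|\mathbf v^*\mathbf x|^2},\qquad
1=\av{|\mathbf v^*\mathbf x|^2}.
\end{equation}
Thus $\lambda$ is a weighted mean of the frequency response, and
$|\lambda|\leq\gamma$.

If $|\lambda|=\gamma$, the continuous function
$(A-\lambda)|\mathbf v^*\mathbf x|^2$ has mean zero and does not change
sign, so it vanishes on the circle. As $\mathbf v^*\mathbf x$ is a
nonzero polynomial in $z^{-1}$, it has finitely many zeros, and
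$A\equiv\lambda$. Conversely a constant $A$ gives
$\mathbf A=a_0\mathbf I$ and $\rho_n=\gamma$. This proves part~2). The
strict inequality in \cite[eq.~(27)]{KT} should be read with this
exception.

\subsection{Necessity for Long Data Lengths}
\noindent
Let $n>2r$ and fix $z$ on the unit circle with $|A(z)|=\gamma$. Each of
the $n-2r$ rows of $\mathbf A$ with $r\leq i\leq n-1-r$ holds all of
$a_r,\dots,a_{-r}$, so for these rows
\[
(\mathbf A\mathbf v)_i=\sum_{p=-r}^ra_pz^{i-p}=A(z)\,z^i .
\]
Since $\mathbf A$ is real and symmetric, $\|\mathbf A\|_2=\rho_n$.
Discarding the other rows gives
\begin{equation}\label{eq:lower}
(n-2r)\gamma^2\leq\|\mathbf A\mathbf v\|_2^2
\leq\rho_n^2\|\mathbf v\|_2^2=n\rho_n^2 .
\end{equation}
This is part~3), and Theorem~\ref{thm:main} is proved.

The bounds also show what happens when the condition $\gamma<1$ fails.
If $\gamma>1$, then $\rho_n>1$ for all $n>2r\gamma^2/(\gamma^2-1)$. If
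$\gamma=1$ and $A$ is not constant, the iteration converges for each
$n$, but $\rho_n\to1$. This occurs for $G^-(z^{-1})=1+z^{-1}$,
$Q_u=Q_e=1$ and $\alpha=1/4$. The necessity of the strict inequality
$\gamma<1$ must therefore be understood in the limiting sense of the
theorem.

\section{Monotonic Error Convergence}
\label{sec:mon}
\noindent
Suppose that $Q_u=1$, so that
$\mathbf A=\mathbf I-\mathbf F\mathbf P$. For any initial input,
\eqref{eq:law} gives
$\mathbf e_{k+1}=\mathbf e_k-\mathbf P\mathbf F\mathbf e_k$, and hence
\[
\mathbf F\mathbf e_{k+1}=\mathbf A\,\mathbf F\mathbf e_k .
\]
Put $\sigma=\sum_{p=-r}^r|a_p|$. By part~1) of Theorem~\ref{thm:main},
every absolute row or column sum of $\mathbf A$ is at most $\sigma$. By
part~2), $\|\mathbf A\|_2\leq\gamma\leq\sigma$. So if $\sigma<1$, the
filtered error $\mathbf F\mathbf e_k$ decreases monotonically to zero
in the $1$-, $2$- and $\infty$-norms. This is the condition of
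\cite[Sec.~VI]{KT}. For the $2$-norm alone, $\gamma<1$ is enough.

\section{Numerical Example}
\label{sec:ex}
\noindent
The example in \cite[Sec.~VII]{KT} has $G^-(z^{-1})=1-1.1z^{-1}$,
$Q_u=Q_e=1$ and $\alpha=0.45$. Then
\[
A(z)=0.0055+0.495(z+z^{-1}),
\]
so $r=1$ and $\gamma=0.9955$. The tridiagonal eigenvalue formula quoted
in \cite{KT} gives $\rho_n=0.0055+0.99\cos(\pi/(n+1))$, which provides
an independent check of the bounds.
\[
\begin{array}{r|ccc}
n&\gamma\sqrt{1-2/n}&\rho_n&\gamma\\\hline
3&0.5748&0.7055&0.9955\\
10&0.8904&0.9554&0.9955\\
100&0.9855&0.9950&0.9955
\end{array}
\]

Without padding, $\mathbf G^-$ has size $n$, and the last row of its
transpose lacks the coefficient $g_1$. This one incomplete row destroys
the upper bound. Indeed, $\mathbf G^-$ maps
$\mathbf x=[\,1\;\;1.1\;\;\cdots\;\;1.1^{n-1}\,]^T$ to
$[\,1\;\;0\;\;\cdots\;\;0\,]^T$. The largest eigenvalue of
$\mathbf I-\alpha(\mathbf G^-)^T\mathbf G^-$ is therefore at least
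$1-\alpha/\|\mathbf x\|_2^2$, which tends to $1>\gamma$. This agrees
with the limit reported in \cite{KT}.

\section{Conclusions}
\noindent
For the zero-padded learning law of \cite{KT}, with an exact plant
model and real zero-phase FIR learning filters, the SBT structure and
the frequency domain convergence condition follow from the response of
complete rows to a sinusoid. The same observation gives
$\gamma\sqrt{1-2r/n}\leq\rho_n\leq\gamma$ for $n>2r$. This proves the
asymptotic necessity of the condition and bounds how conservative it
can be at a finite data length.

\appendices
\section{}
\label{app:mean}
\begin{theorem}\label{thm:mean}
For every $n\geq1$, the matrix \eqref{eq:Amat} and the filter
\eqref{eq:Afil} satisfy $\mathbf A=\av{A\,\mathbf v\mathbf v^*}$.
\end{theorem}
\begin{IEEEproof}
Let $\mathbf w=[\,1\;\;z\;\;\cdots\;\;z^{n+2m-1}\,]^T$ with $|z|=1$.
Row $i$ of $\mathbf P^T$ is column $i+m$ of $\mathbf G^-$. It holds
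$g_0,\dots,g_m$ in positions $i+m,\dots,i+2m$, and none of these is cut
off, because $i\leq n-1$. Its product with $\mathbf w$ is
$z^{i+m}G^-(z)$, so
\begin{equation}\label{eq:steady}
\mathbf P^T\mathbf w=z^mG^-(z)\,\mathbf v .
\end{equation}
Apply \eqref{eq:rep} to $\mathbf Q_u$ and, in size $n+2m$, to
$\mathbf Q_e$. As $\mathbf P$ is real and independent of $z$,
\begin{align*}
\mathbf A
&=\av{Q_u\,\mathbf v\mathbf v^*
 -\alpha Q_e\,(\mathbf P^T\mathbf w)(\mathbf P^T\mathbf w)^*}\\
&=\av{\big(Q_u-\alpha Q_e|G^-(z)|^2\big)\,\mathbf v\mathbf v^*}.
\end{align*}
On the unit circle $|G^-(z)|^2=G^-(z^{-1})G^-(z)$, so the scalar factor
is $A(z)$.
\end{IEEEproof}

\section{}
\label{app:entries}
\noindent
\textbf{Explicit matrix entries.} Reading off the coefficient of
$z^{-p}$ in \eqref{eq:Afil} gives
\begin{equation}\label{eq:entries}
a_p=q^u_p-\alpha\sum_{s,t=0}^{m}g_s\,g_t\,q^e_{p+s-t}.
\end{equation}
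This formula covers all the cases listed in \cite[App.~B]{KT}. If only
the SBT structure is wanted, even the averaging can be omitted. The
complete rows described in Appendix~\ref{app:mean} give directly
\[
(\mathbf P^T\mathbf Q_e\mathbf P)_{il}
=\sum_{s,t=0}^{m}g_s\,g_t\,q^e_{(i+m+s)-(l+m+t)},
\]
which is the double sum in \eqref{eq:entries} with $p=i-l$.

\end{document}
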